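# Counterfactual Identifiability under Arbitrary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing results identify the counterfactuals of a bijective generation mechanism (BGM) when confounding is absent or is resolved by an auxiliary variable, such as an instrument. We determine when neither is needed. Assuming only that treatment groups overlap, counterfactuals are identifiable from observational data exactly when the noise law is *rigid*, a property of its null sets. No law with a density is rigid, but a generic law is. A random multiplicative cascade or Pólya tree is almost surely rigid exactly when it has no density. These results hold in every dimension and need no monotonicity. For cascade noise and $s$-smooth mechanisms, we also find the optimal exponent for estimating an individual counterfactual under bounded confounding. It is $2s/(2D_1+(s-1)D_2)$, where $D_1$ and $D_2$ are the information and correlation dimensions of the noise, and it does not depend on the strength of the confounder.

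## 1. Introduction

*Clouds are not spheres, mountains are not cones, coastlines are not circles. (Benoit Mandelbrot, 1982)*

Counterfactual queries ($\mathcal L_3$) sit two rungs above observational data ($\mathcal L_1$) on Pearl's ladder, and each step has its own obstacle (Bareinboim et al., 2022). Hidden confounding prevents us from learning interventional distributions ($\mathcal L_2$). Even when these are known, they do not say which treated outcome belongs with which untreated one.

Nasr-Esfahany et al. (2023) introduced BGMs, in which the outcome is an invertible function of the noise. They proved counterfactual identifiability for monotone scalar mechanisms without confounding, for monotone scalar mechanisms with an instrument, and for vector outcomes with a sufficiently variable backdoor covariate. They left open the unconfounded vector case, further causal structures, and finite-sample analysis.

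We study the structure that offers the least help: a treatment, an outcome, and an unrestricted hidden confounder between them. Our starting point is that selection into treatment reweights the noise law but, under overlap, cannot change its null sets. When the noise has a positive density, these null sets look the same everywhere. When it has irregular structure at every scale, they can distinguish each location from all others, and only one regular map aligns the treatment groups.

We turn this observation into three results.

- **Identifiability is typical.** We give an exact criterion (§5.1) and show that a generic noise law satisfies it (§5.2). For standard random laws there is a dichotomy: either all counterfactuals are identified under every confounder, or the data do not restrict the counterfactual map (§5.3).
- **It degrades gradually.** If the noise has a density with structure down to scale $2^{-J}$, counterfactuals are determined to within $2^{-J(1-o(1))}$ under confounding of any fixed strength (§5.4).
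- **It is attainable from samples.** An estimator that counts near-coincidences between treatment groups (§6) has the optimal error exponent (§7). In low dimensions it converges faster than $n^{-1/2}$.

## 2. Preliminaries

**Notation:** $B(u,t)$ is an open ball, $|A|$ is Lebesgue measure, and $g_\#\mu$ is a pushforward. We write $\mu\sim\nu$ when two measures have the same null sets. $C^s$ denotes the Hölder class of order $s$.

**Counterfactuals:** In a structural causal model (SCM), each variable is generated as $V=f(X,U)$ from its parents $X$ and its noise $U\in\mathbb R^d$. The mechanism is a BGM if every $f_x=f(x,\cdot)$ is a bijection of $\mathbb R^d$. A unit observed with $(X,V)=(x,v)$ would then have had outcome
$$T_{x\to x'}(v)=f_{x'}\big(f_x^{-1}(v)\big)$$
under treatment $x'$. Hidden confounding means that $U$ and $X$ are dependent.

**Cascades:** Fix a positive continuous probability density $p$ on $\mathbb R^d$ and constants $K\ge1$ and $b<2^{d/2}$. Let $W_0,W_1,\dots$ be independent random fields, called *layers*, such that:

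1. The law of $W_j(u)$ does not depend on $u$, has mean one, and is supported in $[1/K,b]$.
2. $W_j$ is $K2^j$-Lipschitz.
3. The restrictions of $W_j$ to two sets at distance greater than $K2^{-j}$ are independent.

Write
$$a_j^2=\operatorname{Var}W_j(u),\qquad \rho_{I,J}=\prod_{I\le j<J}W_j .$$
The *truncated cascade* $\mu_J$ is the probability law with density proportional to $p\rho_{0,J}$. The *cascade* $\mu$ is its almost sure limit. Such products are standard models of intermittent phenomena, including network traffic (Kahane & Peyrière, 1976; Mannersalo et al., 2002).

For example, take $W_j(u)=1+t_j(\psi*\operatorname{sign}Z_j)(2^ju)$ with $0\le t_j\le0.4$. Here $\psi$ is a smooth compactly supported density, and the $Z_j$ are independent copies of a continuous, centered, stationary Gaussian field with compactly supported covariance. Then $a_j$ is proportional to $t_j$.

**Pólya Trees:** These priors (Lavine, 1992) use piecewise constant layers instead. In generation $j$, each dyadic cube of side $2^{-j}$ is halved along the $d$ axes in turn. Mass is divided in independent $\mathrm{Beta}(\alpha_j,\alpha_j)$ proportions, where $\inf_j\alpha_j>0$. On each child cube, $W_j$ is $2^d$ times the child's share. Here $a_j^2$ is comparable to $1/\alpha_j$.

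## 3. Related Work

**Counterfactual Identification in BGMs:** For vector outcomes, bijectivity does not suffice even without confounding (Nasr-Esfahany & Kıcıman, 2023). Later work restores uniqueness by restricting the mechanism to triangular maps (Chen & Du, 2025) or optimal transport maps (Ribeiro et al., 2025). Confounding is handled through auxiliary variables, as in instrumental quantile models (Chernozhukov & Hansen, 2005; Kono, 2024).

Braun et al. (2026) describe the identified set in the backdoor setting by the group of maps preserving the conditional outcome laws. Our Proposition 5.2 is the analogous statement for maps preserving null sets. Our main task is to show when this much larger group is trivial.

**Bounds under Hidden Confounding:** Without auxiliary variables, the usual answer is a bound, either assumption-free (Manski, 1990) or indexed by a sensitivity parameter (Tan, 2006; Dorn & Guo, 2023). For SCMs with unrestricted mechanisms, collapse of the causal hierarchy is topologically exceptional (Ibeling & Icard, 2021). In contrast, we find that collapse is generic among regular BGMs with overlap.

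**Disentanglement:** The closest earlier idea is due to Barin-Pacela et al. (2024). They use discontinuities of a latent density as landmarks that survive a diffeomorphism, and so recover quantized factors. An unrestricted confounder can create or erase a jump between two positive density values, so our setting needs a different invariant.

**Random Measures:** Square-summability thresholds for the existence of a density are classical (Kakutani, 1948; Kraft, 1964; Dubins & Freedman, 1967). Hochman (2012) proves rigidity under smooth maps for certain dynamically defined measures. We need a random measure to be singular to all its displaced smooth images at once, including those chosen after seeing it. Our use of layerwise concentration and nets follows the approach of Shmerkin & Suomala (2018).

Our estimator is related to the correlation integral (Grassberger & Procaccia, 1983) and to kernel-correlation registration (Tsin & Kanade, 2004). Our lower bound uses a Poisson approximation in the style of Arratia et al. (1989).

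## 4. Problem Formulation

We observe $P_{X,V}$, where $X$ is non-constant and may be discrete or continuous. The only restriction on the confounder is the following.

**Overlap:** $P_{U|X=x}\sim P_U$ for almost every $x$.

For binary $X$, this says that $0<P(X=1\mid U)<1$. The propensity may otherwise be any measurable function of the noise.

**Mechanism Classes:** Every $f_x$ belongs to one of two groups $\mathcal G$ of Borel bijections of $\mathbb R^d$. In both, the domain may be split into countably many Borel pieces.

- *Piecewise smooth:* on each piece, the map agrees with a $C^s$ diffeomorphism between open sets, for some $s>1$. This includes spline flows and invertible ReLU networks.
- *Piecewise bi-Hölder:* on each piece, the map is Hölder continuous with a Hölder continuous inverse. This class is larger.

We call $f$ *counterfactually identifiable* if every model with mechanisms in $\mathcal G$, overlap, and the same $P_{X,V}$ has the same $T_{x\to x'}(v)$ for $P_{X,V}\otimes P_X$-almost every $(x,v,x')$. The competing model may have any noise law and any confounder. Since $V_{x'}=T_{X\to x'}(V)$, treatment effects are then identified too.

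**Bounded Confounding:** For quantitative statements, let $X\in\{0,1\}$ and $T=T_{0\to1}$, and fix $s,L,\Gamma>1$. Given a reference law $\mu$, let $\mathcal M(\mu)$ consist of the models in which, for $x=0,1$:

1. (Smoothness) $f_x$ is a diffeomorphism, and $|f_x(0)|$, $\|\nabla f_x\|_{C^{s-1}}$ and $\|\nabla f_x^{-1}\|_{C^{s-1}}$ are at most $L$.
2. (Bounded confounding) $\Gamma^{-1}\le dP_{U|X=x}/d\mu\le\Gamma$.

The second condition holds, for instance, if $P_U=\mu$ and the propensity lies in $[1/\Gamma,1-1/\Gamma]$.

## 5. Identifiability

Proofs are given in Appendix A.

### 5.1. An Exact Criterion

**Definition 5.1.** *(Rigidity)* A law $\mu$ is *rigid* for $\mathcal G$ if every $g\in\mathcal G$ with $g_\#\mu\sim\mu$ equals the identity $\mu$-almost everywhere.

**Proposition 5.2.** *Under overlap, BGM $f$ is counterfactually identifiable given $P_{X,V}$ iff $P_U$ is rigid.*

Rigidity is preserved by maps in $\mathcal G$ and by passing to an equivalent measure. Thus $P_U$ is rigid iff $P_{V|X=x}$ is, and the criterion is a property of the observed distribution.

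A law with two atoms is not rigid, since we can swap them. Neither is a law with an absolutely continuous part, since we can swap a suitable set with a translate. The usual counterexamples fall into these two cases.

### 5.2. Generic Noise

**Theorem 5.3.** *There is a set $\mathcal R$ of probability laws on $\mathbb R^d$, comeager in the weak topology, such that BGM $f$ is counterfactually identifiable given $P_{X,V}$ if*

1. *(Overlap) $P_{U|X=x}\sim P_U$ for almost every $x$.*
2. *Mechanisms are piecewise bi-Hölder.*
3. *$P_U\in\mathcal R$.*

Topologically generic laws can be extremely concentrated. The next result shows how little singularity is needed.

### 5.3. Random Noise

**Theorem 5.4.** *Let $\mu$ be a cascade or a Pólya tree, and let mechanisms be piecewise smooth. With probability one, the following holds simultaneously for all models with overlap and $P_U\sim\mu$.*

1. *If $\sum_ja_j^2=\infty$, then $f$ is counterfactually identifiable given $P_{X,V}$.*
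2. *If $\sum_ja_j^2<\infty$, then $\mu$ has a positive density and $f$ is not identifiable. For binary $X$, every piecewise smooth bijection is the map $T_{0\to1}$ of a model with overlap and the same $P_{X,V}$.*

The mechanism and the confounder may be chosen adversarially after $\mu$ is drawn. The first case includes Pólya trees with uniform splits, as well as cascades whose fluctuations fade like $a_j\asymp j^{-1/2}$. All these laws have full support, so identification does not come from the shape of the support.

### 5.4. Noise with a Density

A truncated cascade has a positive continuous density, so point identification fails. Under bounded confounding, however, the ambiguity is only about as large as the finest scale of the noise. We use the condition
$$\text{(Variability)}\qquad j\,a_j^2/\log j\to\infty .$$

**Theorem 5.5.** *Consider a cascade satisfying variability, and fix $\eta,R>0$. Almost surely, the following hold for all large $J$ and all $|v|\le R$.*

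1. *If a model in $\mathcal M(\mu_J)$ and a model in $\mathcal M(\nu)$, for any law $\nu$, have the same $P_{X,V}$, then their counterfactual maps differ at $v$ by at most $2^{-(1-\eta)J}$.*
2. *Some such pair differs at $v$ by at least $c2^{-J}$, where $c>0$ does not depend on $J$.*

### 5.5. General Causal Diagrams

**Corollary 5.6.** *In an acyclic SCM with known directed edges, all counterfactual distributions are identifiable from the observational distribution if*

1. *(Overlap) The joint noise law is equivalent to the product of its marginals.*
2. *Each mechanism is jointly continuous and belongs to $\mathcal G$ for every value of its parents.*
3. *(Rigidity) Each marginal noise law is rigid and has full support.*

*Competing models need only satisfy the first two conditions.*

Every pair of variables may be confounded here.

## 6. Learning the Counterfactual Map

We now have $n$ independent outcomes from each treatment group and want $T(v)$ for a given $v$. If we pull the treated outcomes back by the correct map, their fine clusters line up with those of the controls. We therefore choose the map that produces the highest rate of close pairs.

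Given an integer $J$, set
$$r=2^{-J/s},\qquad H=r/J^3,\qquad h=J2^{-J}.$$
The *blocks* are the balls $A_i=B(z_i,H)$ with centers $z_i\in(r/J^2)\mathbb Z^d\cap B(0,r)$. They are disjoint for large $J$, and there are $N\asymp J^{2d}$ of them.

Let $\mathcal T$ be the set of maps $f_1\circ f_0^{-1}$ allowed by the smoothness condition. By Taylor's theorem, there is a subset $\Theta\subset\mathcal T$ of size $e^{O(J)}$ that approximates every member of $\mathcal T$ within $h/\sqrt J$ on $B(v,2r)$.

**Estimator:** Keep an independent $\mathrm{Poisson}(n/2)$ number of units from each group, capped at $n$. For each $\theta\in\Theta$:

1. Place each control at position $V-v$ and each treated unit at position $\theta^{-1}(V)-v$.
2. Among control–treated pairs with both positions in $A_i$, let $\hat c_i(\theta)$ be the fraction that *collide*, meaning that they lie within distance $h$. Set $\hat c_i(\theta)=0$ if there are no pairs.

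Return $\hat\theta(v)$, where $\hat\theta$ maximizes the median of $\hat c_1(\theta),\dots,\hat c_N(\theta)$.

Confounding changes a population collision rate by a factor of at most $\Gamma^4$. Correct alignment raises it by about $1+a_j^2$ for each layer that it matches, and this gain eventually dominates.

## 7. Optimal Counterfactual Estimation

An estimator $\hat T$ sees the two samples and the evidence $v=f_0(u)$, but not $\mu$. Its risk for a unit with noise $u$ is
$$\mathrm{Risk}_n(\varepsilon;\mu,u)=\sup_{\mathcal M(\mu)}P\big(|\hat T(v)-T(v)|>\varepsilon\big).$$

**Theorem 7.1.** *Consider a cascade that satisfies variability and for which the limits*
$$D_1=d-\lim_j\mathbb E[W_j\log_2W_j],\qquad D_2=d-\lim_j\log_2\mathbb E[W_j^2]$$
*exist. Let*
$$\kappa=\frac{2s}{2D_1+(s-1)D_2}.$$

1. *(Upper bound) For $0<\kappa'<\kappa$, the estimator of §6 with a suitable $J\asymp\log n$ satisfies $\mathrm{Risk}_n(n^{-\kappa'};\mu,u)\to0$ for almost every $\mu$ and $\mu$-almost every $u$.*
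2. *(Lower bound) For $\kappa'>\kappa$, every estimator satisfies $\limsup_n\mathrm{Risk}_n(n^{-\kappa'};\mu,u)\ge1/2$ for almost every $\mu$ and $\mu$-almost every $u$.*

*The upper bound persists if each sampled outcome is recorded with an error of size at most $n^{-\kappa_0}$, where $\kappa_0>\kappa'$. The error may depend on the unit's noise and treatment, as long as units remain i.i.d. within each group.*

The numbers $D_1$ and $D_2$ are the information and correlation dimensions of the cascade. To reach accuracy $\varepsilon$, a polynomial approximation of $T$ can be used on a window of radius $r=\varepsilon^{1/s}$. This window holds about $nr^{D_1}$ units from each group. An aligned pair in it collides with probability about $(\varepsilon/r)^{D_2}$. The exponent $\kappa$ marks the accuracy at which collisions run out.

Constant $t_j>0$ in the example of §2 gives $D_2\le D_1<d$. Taking $t_j\asymp j^{-1/4}$ gives $D_1=D_2=d$. In all cases $\kappa\ge2s/(d(s+1))$, which exceeds $1/2$ when $d\le2$, and when $d=3$ and $s>3$. Neither the exponent nor the estimator depends on $\Gamma$.

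## 8. Concluding Remarks

We characterized counterfactual identifiability of BGMs under overlap alone (§5) and found the optimal estimation exponent under bounded confounding (§7). The price of dropping auxiliary variables is fine structure in the outcome distribution, and Proposition 5.2 shows that it cannot be avoided.

Theorem 7.1 leaves subpolynomial factors undetermined and does not cover Pólya trees. Its estimator searches a net of polynomial size and is meant to establish the exponent. Scalable and adaptive versions, and empirical study of how much fine structure real outcomes have, remain open.

## References

Arratia, R., Goldstein, L., and Gordon, L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 1989.

Bareinboim, E., Correa, J., Ibeling, D., and Icard, T. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference*, 2022.

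Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S., and Vincent, P. On the identifiability of quantized factors. *CLeaR*, 2024.

Braun, M., Daoud, A., and Peña, J. M. Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

Chen, Y. and Du, D. Exogenous isomorphism for counterfactual identifiability. *ICML*, 2025.

Chernozhukov, V. and Hansen, C. An IV model of quantile treatment effects. *Econometrica*, 2005.

Dorn, J. and Guo, K. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2023.

Dubins, L. and Freedman, D. Random distribution functions. *Fifth Berkeley Symposium*, 1967.

Grassberger, P. and Procaccia, I. Characterization of strange attractors. *Phys. Rev. Lett.*, 1983.

Hochman, M. Geometric rigidity of ×m invariant measures. *J. Eur. Math. Soc.*, 2012.

Ibeling, D. and Icard, T. A topological perspective on causal inference. *NeurIPS*, 2021.

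Kahane, J.-P. and Peyrière, J. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 1976.

Kakutani, S. On equivalence of infinite product measures. *Ann. Math.*, 1948.

Kono, H. Identification and estimation in a nonseparable instrumental variable model with multivariate outcomes. arXiv:2401.11422, 2024.

Kraft, C. A class of distribution function processes which have derivatives. *J. Appl. Probab.*, 1964.

Lavine, M. Some aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.*, 1992.

Mannersalo, P., Norros, I., and Riedi, R. Multifractal products of stochastic processes: construction and some basic properties. *Adv. Appl. Probab.*, 2002.

Manski, C. Nonparametric bounds on treatment effects. *Amer. Econ. Rev.*, 1990.

Nasr-Esfahany, A., Alizadeh, M., and Shah, D. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

Nasr-Esfahany, A. and Kıcıman, E. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.

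Ribeiro, F. De Sousa, Santhirasekaram, A., and Glocker, B. Counterfactual identifiability via dynamic optimal transport. *NeurIPS*, 2025.

Shmerkin, P. and Suomala, V. Spatially independent martingales, intersections, and applications. *Mem. Amer. Math. Soc.*, 2018.

Tan, Z. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

Tsin, Y. and Kanade, T. A correlation-based approach to robust point set registration. *ECCV*, 2004.

## A. Proofs

Constants $c,C>0$ may change between lines and never depend on $j$, $J$ or $n$.

### A.1. Proposition 5.2

Suppose $\mu=P_U$ is rigid, and let $(\hat f,\hat U)$ be a competing model. For almost every $x$, the map $g_x=f_x^{-1}\circ\hat f_x$ sends $P_{\hat U|X=x}$ to $P_{U|X=x}$. By overlap, $(g_x)_\#P_{\hat U}\sim\mu$. Hence $g=g_{x'}\circ g_x^{-1}$ satisfies $g_\#\mu\sim\mu$ and is the identity almost everywhere. The competing counterfactual map is $f_{x'}\circ g\circ f_x^{-1}$, which therefore equals $T_{x\to x'}$ almost everywhere under $P_{V|X=x}$.

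Conversely, let $g\in\mathcal G$ satisfy $g_\#\mu\sim\mu$. Choose a set of treatments with probability strictly between zero and one. On this set, put $\hat f_x=f_x\circ g$ and $\hat U=g^{-1}(U)$, and change nothing elsewhere. This preserves $(X,V)$ and overlap. For $x$ outside the set and $x'$ inside it, the new counterfactual map is $f_{x'}\circ g\circ f_x^{-1}$. Identifiability thus forces $g$ to be the identity almost everywhere. ∎

### A.2. Theorem 5.3

For an integer $m\ge1$, let $F_m$ be the set of laws $\mu$ for which there is a measure $\pi$ on $\overline{B(0,m)}^{\,2}$ such that:

- $\pi$ has mass at least $1/m$, and both its marginals are at most $\mu$.
- Any $(u,y)$ and $(u',y')$ in its support satisfy
$$|u-y|\ge1/m,\qquad |y-y'|\le m|u-u'|^{1/m},\qquad |u-u'|\le m|y-y'|^{1/m}.$$

**Every non-rigid law lies in some $F_m$.** Let $g$ witness non-rigidity. Within one of its pieces, choose a bounded set $A$ with $\mu(A)>0$ such that $|g(u)-u|$ is bounded below on $A$ and $d(g_\#\mu)/d\mu\le C$ on $g(A)$, with $C\ge1$. The image of $C^{-1}\mu|_A$ under $u\mapsto(u,g(u))$ is a valid $\pi$ for large $m$.

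**$F_m$ is closed.** If $\mu_k\to\mu$, the corresponding $\pi_k$ have a weakly convergent subsequence. The mass and marginal conditions pass to the limit. So do the support conditions, since every support point of the limit is a limit of support points.

**$F_m$ has empty interior.** Every nonempty open set of laws contains a law with finitely many atoms, say $k$. Spread the mass of the $i$-th atom uniformly over $\ell^i$ nearby points, in disjoint clusters of diameter less than $1/m$. If the clusters are small enough, the new law stays in the open set for every integer $\ell$.

For this law, the support conditions make $\pi$ a partial matching between points of different clusters. For $i<i'$, each direction between clusters $i$ and $i'$ has at most $\ell^i$ matched pairs, each of mass at most $\ell^{-i'}$. The total mass is at most $k^2/\ell$, which is below $1/m$ for large $\ell$.

Take $\mathcal R$ to be the complement of $\bigcup_mF_m$, and apply Proposition 5.2. ∎

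### A.3. Cascade Lemmas

These facts are standard for multiplicative cascades. Define
$$\Pi_{I,J}=\prod_{I\le j<J}(1+a_j^2),\qquad k_I(z)=\prod_{j\ge I:\ K2^{-j}\ge|z|}(1+a_j^2).$$

**Lemma A.1.** *Let the layers be independent and positive, with mean one, dependence range $K2^{-j}$, and second moments $1+a_j^2\le\beta<2^d$. Then $\rho_{I,J}\,du$ almost surely converges vaguely to a measure $M_I$. For bounded Borel $A$ and Borel $S$,*
$$\mathbb EM_I(A)=|A|,\qquad \operatorname{Var}M_I(A)\le C|A|2^{-Id},\qquad \mathbb E(M_I\otimes M_I)(S)\le\iint_Sk_I(u-u')\,du\,du'.$$
*If $q$ has diameter $O(2^{-j})$ with $j\ge I$, then $\mathbb EM_I(q)^2\le C\beta^{j-I}2^{-2jd}$.*

*Proof.* Independence and Cauchy–Schwarz give $\mathbb E[\rho_{I,J}(u)\rho_{I,J}(u')]\le k_I(u-u')$. We have $k_I(z)=1$ for $|z|>K2^{-I}$, and otherwise
$$k_I(z)\le C\big(2^{-I}/|z|\big)^{\log_2\beta}.$$
This is locally integrable because $\beta<2^d$. Integrals of $\rho_{I,J}$ against compactly supported continuous functions are therefore $L^2$-bounded martingales in $J$. This gives the limit, its mean, and the bound on $M_I\otimes M_I$. Integrating $k_I-1$ over $A\times A$ and $k_I$ over $q\times q$ gives the other bounds. ∎

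The lemma applies to cascades and Pólya trees. For cascades, it also applies to the layers $W_j^2/(1+a_j^2)$, whose second moments are at most $b^2<2^d$.

We have $M_I=\rho_{I,J}M_J$. For a ball $A$, Chebyshev's inequality gives $P(M_0(A)=0)=P(M_I(A)=0)\le C2^{-Id}/|A|$ for every $I$. Thus $M_0$ has full support, and $\mu=pM_0/\int p\,dM_0$ is well defined.

For cascades, $|\log W_j(u)-\log W_j(u')|\le C\min(1,2^j|u-u'|)$. Summing over $j$ gives
$$|\log\rho_{I,J}(u)-\log\rho_{I,J}(u')|\le C\log\big(1+2^J|u-u'|\big).\tag{1}$$

Let $\mathbb Q(d\omega,du)=P(d\omega)\,p(u)M_0(du)$ be the Peyrière measure, where $\omega$ denotes the layers. A statement holds $\mathbb Q$-almost surely iff it holds for almost every realization and $\mu$-almost every $u$.

**Lemma A.2.** *Under $\mathbb Q$, the point $u$ has density $p$. Given $u$, the layers are independent, and layer $j$ has its original law reweighted by $W_j(u)$. Its restriction to points farther than $K2^{-j}$ from $u$ has its original law.*

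*Proof.* Let $F$ be bounded and depend on $u$ and the first $J$ layers. Since $M_J$ is independent of those layers and has mean $du$, we have $\mathbb E_{\mathbb Q}F=\int p(u)\,\mathbb E[F\rho_{0,J}(u)]\,du$. The last claim follows from the finite dependence range. ∎

In the setting of Theorem 7.1, the strong law now gives $\rho_{0,I}(u)=2^{I(d-D_1)+o(I)}$, $\mathbb Q$-almost surely. Hence, whenever $I=J/s+o(J)$,
$$\rho_{0,I}(u)^2\,2^{-Id}\,2^{-Jd}\,\Pi_{I,J}=2^{-2ID_1-(J-I)D_2+o(J)}=2^{-2J/\kappa+o(J)}.\tag{2}$$
Jensen's inequality under the reweighted law gives $D_2\le D_1$. Since $s>1$, it follows that $\kappa D_1>1$.

### A.4. Theorem 5.4

#### A.4.1. The Summable Case

For each $u$, both $\sum_j(W_j(u)-1)$ and $\sum_j(W_j(u)-1)^2$ converge almost surely. Thus $\rho_{0,J}(u)$ has a positive limit. Its second moments are bounded uniformly in $u$ and $J$, so this limit is the density of $M_0$. Every piecewise smooth bijection preserves Lebesgue null sets. The construction in §A.1 therefore applies to every $g\in\mathcal G$.

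#### A.4.2. The Divergent Case

We first treat cascades.

**Step 1: Reduction.** Fix a ball $A$ with rational center and radius, a rational $s\in(1,2)$, and an integer $m$. Let $\mathcal C$ be the class of $m$-bi-Lipschitz maps $g:A\to\mathbb R^d$ with $\|g\|_{C^s}\le m$ and $\operatorname{dist}(A,g(A))\ge1/m$. We will show that, almost surely,
$$g_\#(M_0|_A)\text{ is singular to }\mu\text{ for every }g\in\mathcal C.\tag{3}$$
There are countably many such classes, so (3) then holds for all of them at once.

This implies rigidity. If a piecewise smooth map moves a set of positive measure, it agrees with a member of some $\mathcal C$ on a subset of $A$ of positive measure. By (3), it sends positive mass into a $\mu$-null set.

**Step 2: A null set.** Put
$$Y_j=W_j-1,\qquad S_J=\sum_{j<J}Y_j,\qquad\sigma_J=\sum_{j<J}a_j^2 .$$
Choose $J_k$ with $\sigma_{J_k}\ge2^k$, and let $E=\{y:S_{J_k}(y)/\sigma_{J_k}\to0\}$.

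Under $\mathbb Q$ and given $u$, the $Y_j(u)$ are independent with means $a_j^2$ and variances at most $Ca_j^2$. Chebyshev's inequality and Borel–Cantelli give $S_{J_k}(u)/\sigma_{J_k}\to1$. Thus $\mu(E)=0$ almost surely. It remains to show that $E$ carries every measure in (3).

**Step 3: One layer, uniformly over maps.** Define
$$F_j(y)=2S_j(y)Y_j(y)+Y_j(y)^2-\mathbb EY_j(y)^2,$$
so that $S_J^2\le\sigma_J+\sum_{j<J}F_j$. For $j\ge1$, the field $F_j$ is bounded by $Cj$ and is $Cj2^j$-Lipschitz.

Take $j$ with $K2^{-j}<1/m$. Condition on all other layers and on the restriction of layer $j$ to $A$. This fixes $M_0|_A$ and $S_j$. On points at distance at least $1/m$ from $A$, the field $F_j$ has conditional mean zero and dependence range $K2^{-j}$.

Fix $\tau\in(1/s,1)$ and let $I=\lceil\tau j\rceil$. Partition $A$ into its intersections $Q$ with dyadic cubes of side $2^{-I}$. Partition each $Q$ likewise into cells $q$ of side $2^{-j}$. By Taylor's theorem, on each $Q$ there are $e^{O(j)}$ fixed members of $\mathcal C$ that approximate every member within $C2^{-Is}$.

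For one of these fixed maps $g$, the variables $\int_qF_j\circ g\,dM_0$ are conditionally centered and bounded by $CjM_0(q)$. Since $g$ is bi-Lipschitz, they split into a bounded number of independent families. By Hoeffding's inequality, with probability at least $1-Ce^{-j^2}$,
$$\Big|\int_QF_j\circ g\,dM_0\Big|\le Cj^2\Big(\sum_{q\subset Q}M_0(q)^2\Big)^{1/2}.$$
Take a union bound over the sets $Q$ and their nets, and apply Borel–Cantelli. Almost surely, for all large $j$,
$$\sup_{g\in\mathcal C}\Big|\int_AF_j\circ g\,dM_0\Big|\le Cj^2\sum_Q\Big(\sum_{q\subset Q}M_0(q)^2\Big)^{1/2}+Cj\,2^{j-Is}M_0(A).\tag{4}$$

**Step 4: Summation.** The last term of (4) is summable because $\tau s>1$. For the first, (1) gives $\mathbb E\sup_Q\rho_{0,I}\le C$. Independence of $\rho_{0,I}$ and $M_I$, Jensen's inequality and Lemma A.1 give
$$\mathbb E\sum_Q\Big(\sum_{q\subset Q}M_0(q)^2\Big)^{1/2}\le C2^{Id}\big(2^{(j-I)d}\beta^{j-I}2^{-2jd}\big)^{1/2}=C(\beta2^{-d})^{(j-I)/2}.$$
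This decays exponentially because $\tau<1$. Hence (4) is almost surely summable in $j$, and
$$\int_A(S_J\circ g)^2\,dM_0\le\sigma_JM_0(A)+C(\omega)\qquad\text{for all }J\text{ and all }g\in\mathcal C.$$
Divide by $\sigma_J^2$ and sum along $J=J_k$. The sum is finite, so $g(u)\in E$ for $M_0$-almost every $u\in A$. This proves (3).

**Pólya trees.** Here $\rho_{0,I}$ is constant on each $Q$, which replaces the use of (1). We also need a Lipschitz choice of $Y_j$.

Let $\phi$ be Lipschitz and $\mathbb Z^d$-periodic, with $|\phi|\le1$. Choose it to vanish on the boundary of the unit cube, and to be positive inside the left half and negative inside the right half. On a generation-$j$ cube whose first split gives the left half a share $(1+\xi)/2$, put $Y_j(u)=\xi\phi(2^ju)$. This field is bounded, centered and $C2^j$-Lipschitz. It is determined locally by the generation-$j$ splits and has variance at most $a_j^2$. Steps 3 and 4 are therefore unchanged.

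In Step 2, we now have $\mathbb E_{\mathbb Q}[Y_j(u)\mid u]\ge ca_j^2|\phi(2^ju)|$, with the same variance bound as before. It suffices to show that
$$\sigma_{J_k}^{-1}\sum_{j<J_k}a_j^2|\phi(2^ju)|$$
tends to zero only on a Lebesgue null set. On any bounded set $D$, periodic averaging shows that its integral tends to $|D|\int_{[0,1]^d}|\phi|$. If it tends to zero on $D$, dominated convergence forces $|D|=0$. Thus $\mu(E)=0$ again.

Proposition 5.2 completes the proof. ∎

### A.5. The Collision Lemma

Use the notation of §6. Let $c_i(\theta)$ be the probability that a control and a treated unit collide, given that both positions lie in $A_i$. Fix $\eta\in(0,1-1/s)$, and put
$$I=\lceil\log_2(J/H)\rceil,\qquad J'=\lceil(1-\eta)J\rceil .$$
Then $I=J/s+o(J)$, and $I<J'<J$ for large $J$. By variability,
$$\Pi_{J',J}\text{ grows faster than every power of }J.\tag{5}$$

**Lemma A.3.** *Fix $R$. Almost surely, the following holds for all large $J$. Take any model in $\mathcal M(\mu)$ or $\mathcal M(\mu_J)$, any recording errors of size at most $2^{-J}$, any $|v|\le R$, and any $\theta\in\mathcal T$.*

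1. *If $|\theta-T|\le h/\sqrt J$ on $B(v,2r)$, then $c_i(\theta)\ge J^{-C}(h/H)^d\,\Pi_{I,J}$ for at least 90% of blocks.*
2. *If $|\theta(v)-T(v)|>2^{-J'}$, then $c_i(\theta)\le J^C(h/H)^d\,\Pi_{I,J'}$ for at least 90% of blocks.*

*Proof.* We treat $\mu$. For $\mu_J$, set $W_j\equiv1$ for $j\ge J$, which preserves every probability bound below.

**Step 1: A net.** Define
$$G_0(z)=f_0^{-1}(v+z),\qquad G_1(z)=f_1^{-1}(\theta(v+z)).$$
These maps are $m$-bi-Lipschitz and have $C^s$ norm at most $m$ on $B(0,2r)$, for a constant $m\geq1$. A unit in group $x$ with noise $u$ and position $z$ satisfies $|G_x(z)-u|\le L2^{-J}=o(h)$.

By Taylor's theorem, a deterministic list of $e^{O(J)}$ such pairs $(\bar G_0,\bar G_1)$ approximates every pair $(G_0,G_1)$ within $h$ on $B(0,2r)$. For a pair in the list and a block $i$, put
$$B_x^-=B\big(\bar G_x(z_i),H/(2m)\big),\qquad B_x^+=B\big(\bar G_x(z_i),2mH\big).$$
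Since $h=o(H)$, a unit of group $x$ with noise in $B_x^-$ has its position in $A_i$. Likewise, one with position in $A_i$ has its noise in $B_x^+$.

Let $\mathcal Q$ consist of the cubes of diameter $h/(2m)$, from a fixed grid, that are contained in $B_0^-$. Let $S$ be the set of pairs $(u,u')$ with $|u-u'|>2^{-J'}/J$ such that, for some $z\in A_i$,
$$|u-\bar G_0(z)|<3mh,\qquad |u'-\bar G_1(z)|<3mh .$$
Then $S\subset B_0^+\times B_1^+$ and $|S|\le CH^dh^d$.

**Step 2: Most blocks are good.** Call the block *good* if:

- (a) $cH^d\le M_I(B_x^-)\le M_I(B_x^+)\le CH^d$ for $x=0,1$.
- (b) $\sum_{q\in\mathcal Q}M_I(q)^2\ge J^{-C}H^dh^d\,\Pi_{I,J}$.
- (c) $(M_I\otimes M_I)(S)\le J^CH^dh^d\,\Pi_{I,J'}$.

Each event has probability $1-o(1)$, uniformly. Event (a) follows from Lemma A.1 and Chebyshev's inequality, since $2^{-I}\le H/J$. Event (c) follows from Markov's inequality, since $k_I(u-u')\le J^C\Pi_{I,J'}$ on $S$.

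For (b), let $D$ be the union of the cubes in $\mathcal Q$. Lemma A.1, applied to the normalized squared layers with $j<J$, shows that
$$\int_D\rho_{I,J}^2\ge\tfrac12|D|\,\Pi_{I,J}$$
with probability $1-O(J^{-d})$. Independently of $\rho_{I,J}$, each cube satisfies $M_J(q)\ge|q|/2$ with probability $1-O(J^{-d})$. By Markov's inequality, these cubes carry at least half of $\int_D\rho_{I,J}^2$ with probability $1-o(1)$. On each of them, (1) gives $M_I(q)^2\ge J^{-C}h^d\int_q\rho_{I,J}^2$. Summing proves (b).

Goodness depends only on the layers $j\ge I$ within $B_0^+\cup B_1^+$. For fixed $x$, the balls $B_x^+$ of different blocks are at distance at least $cJH$. The blocks therefore split into a bounded number of independent families. By Hoeffding's inequality, more than 5% are bad with probability at most $Ce^{-cN}$. Since $N\ge cJ^2$, a union bound and Borel–Cantelli apply. Almost surely, for all large $J$, at least 95% of blocks are good for every pair in the list.

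**Step 3: Collision rates.** By (1), on each $B_x^+$ the measure $\mu$ is a constant multiple of $M_I$ up to a factor $J^C$. The two constants cancel in $c_i(\theta)$. Confounding contributes a factor of at most $\Gamma^4$.

In case 1, $|G_1-G_0|=o(h)$ on $B(0,2r)$. A control and a treated unit with noises in the same $q\in\mathcal Q$ thus have positions in $A_i$ and collide. The claim follows from (a) and (b).

In case 2, write $G_1-G_0=\mathsf P+O(r^s)$, where $\mathsf P$ is the Taylor polynomial at zero. Then
$$\delta:=\sup_{B(0,2r)}|\mathsf P|\ge2^{-J'}/L .$$
The set $\{|\mathsf P|\le2\delta/\sqrt J\}$ occupies a fraction $o(1)$ of this ball, uniformly. Indeed, after rescaling, the polynomials of bounded degree and supremum one form a compact family whose zero sets are null. Also, $\mathsf P$ varies by $O(\delta/J^2)$ over distances $O(r/J^2)$. Hence $|\mathsf P|\ge\delta/\sqrt J$ throughout all but a fraction $o(1)$ of the blocks.

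In such a block, the noises of a colliding pair are at distance at least $\delta/\sqrt J-O(h)>2^{-J'}/J$. The pair therefore lies in $S$, and the claim follows from (a) and (c). ∎

### A.6. Theorem 5.5

We may assume $\eta<1-1/s$. Let $T$ and $\tilde T$ be the counterfactual maps of the two models. By bounded confounding, both $T^{-1}_\#P_{V|X=1}$ and $\tilde T^{-1}_\#P_{V|X=1}$ are within a factor $\Gamma^2$ of $P_{V|X=0}$. Hence $c_i(\tilde T)\ge c\,c_i(T)$ for every block. If $|\tilde T(v)-T(v)|>2^{-J'}$, this contradicts Lemma A.3 and (5). This proves the first claim.

For the second, take a smooth $\chi$ supported in $B(0,1)$ with $\chi(0)=1$, and a unit vector $e$. With $r=2^{-J/s}$, define
$$g(y)=y+\delta\,\chi\Big(\frac{y-v}{r}\Big)e,\qquad w(y)=\frac{(p\rho_{0,J})(g(y))\,\det\nabla g(y)}{(p\rho_{0,J})(y)}.\tag{6}$$
Suppose $\delta\le c2^{-J}$. Then $\|\nabla g-\mathrm{Id}\|_{C^{s-1}}\le Cc$. By (1) and continuity of $p$, we have $|\log w|\le Cc+o(1)$. For small $c$ and large $J$, the map $g$ thus satisfies the smoothness condition, and $\Gamma^{-1/2}\le w\le\Gamma^{1/2}$.

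A change of variables gives $g_\#(w\mu_J)=\mu_J$. The model with $f_0=f_1=\mathrm{id}$ and noise $\mu_J$ in both groups is therefore observationally equivalent to the model with $f_0=\mathrm{id}$, $f_1=g$, control noise $\mu_J$ and treated noise $w\mu_J$. Take $\delta=c2^{-J}$. ∎

### A.7. Corollary 5.6

The parents of $V_i$ are a function of the noises other than $U_i$. By the first condition, their joint law with $U_i$ is equivalent to a product measure. Overlap thus holds at each node, and Proposition 5.2 identifies its counterfactual maps almost everywhere.

The map from noises to observed variables is a continuous bijection, so the observational law has full support. By invariance of domain, $f_x^{-1}(v)$ is jointly continuous at each node. The counterfactual maps are therefore identified everywhere. Applying them in causal order expresses every counterfactual variable as an identified function of the observed variables. ∎

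### A.8. Theorem 7.1

#### A.8.1. Upper Bound

Choose $\kappa''$ with $\kappa'<\kappa''<\min(\kappa,\kappa_0)$, where $\kappa_0=\infty$ if there are no recording errors. Let $J=\lfloor\kappa''\log_2n\rfloor$. Choose $\eta\in(0,1-1/s)$ with $(1-\eta)\kappa''>\kappa'$.

Fix a realization satisfying Lemma A.3 for every integer $R$, and a point $u$ satisfying (2). The evidence obeys $|v|\le L+L|u|$, and all bounds below are uniform over $\mathcal M(\mu)$. Capping the Poisson sample sizes matters with probability $o(1)$, so we ignore it. For fixed $\theta$, the $\hat c_i(\theta)$ are then independent. Conditioning on the counts in $A_i$ gives $\mathbb E\hat c_i(\theta)\le c_i(\theta)$.

**Inaccurate candidates.** Suppose $|\theta(v)-T(v)|>2^{-J'}$. By Markov's inequality, $\hat c_i(\theta)>Jc_i(\theta)$ has probability at most $1/J$. By Lemma A.3 and Hoeffding's inequality, the median is at most $J^C(h/H)^d\Pi_{I,J'}$ except with probability $e^{-cN}$. Since $|\Theta|=e^{O(J)}$, this holds for all such $\theta\in\Theta$ with probability tending to one.

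**An accurate candidate.** Let $\theta^*\in\Theta$ be within $h/\sqrt J$ of $T$ on $B(v,2r)$, and consider a good block. Both balls $B_x^+$ lie within $O(r)$ of $u$. By (1), on these balls $\mu$ is within a factor $J^C$ of $\varrho M_I$, where $\varrho=\rho_{0,I}(u)$.

Units from opposite groups with noises in the same $q\in\mathcal Q$ collide. The collision count therefore stochastically dominates $\sum_qN_qN_q'$, where the $N_q,N_q'$ are independent Poisson variables with means $\lambda_q=n\mu(q)/(2\Gamma)$. By (b) and (2), this sum has mean
$$\Sigma:=\sum_q\lambda_q^2\ge J^{-C}n^2\varrho^2H^dh^d\,\Pi_{I,J}=n^{2(1-\kappa''/\kappa)+o(1)}\to\infty .$$
Its variance is $\sum_q(\lambda_q^2+2\lambda_q^3)\le\Sigma+2\Sigma^{3/2}$. Hence there are at least $\Sigma/2$ collisions with probability $1-o(1)$.

By (a) and Markov's inequality, each group has at most $J^Cn\varrho H^d$ units in the block with probability $1-o(1)$. Therefore $\hat c_i(\theta^*)\ge J^{-C}(h/H)^d\Pi_{I,J}$ with probability $1-o(1)$. Since 95% of blocks are good, the median obeys the same bound with probability tending to one.

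By (5), $\theta^*$ beats every inaccurate candidate. The error is thus at most $2^{-J'}\le n^{-\kappa'}$ for large $n$. ∎

#### A.8.2. Lower Bound

Choose $\kappa<\kappa''<\kappa'$. Let $J=\lfloor\kappa''\log_2n\rfloor$, $I=\lfloor J/s\rfloor$ and $r=2^{-J/s}$. Define $g$ and $w$ by (6), with $v=u$ and $\delta=3n^{-\kappa'}=o(2^{-J})$.

Consider two models with $f_0=\mathrm{id}$ and control noise $\mu$:

- In the first, $f_1=\mathrm{id}$ and the treated noise is $\mu$.
- In the second, $f_1=g$ and the treated noise is proportional to $w\mu$.

Both belong to $\mathcal M(\mu)$ for large $n$. They give the same evidence, and their counterfactuals differ by $3n^{-\kappa'}$.

Put $t=n\log n$. Replace the two samples by Poisson processes whose intensities are $tpM_0$ for the controls, and either $tpM_0$ or $t\,g_\#(wpM_0)$ for the treated. Each process has at least $n$ points with probability tending to one. Any estimator can thus be run on $n$ randomly chosen points from each.

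Let $\mathcal F_J$ be generated by $u$ and the first $J$ layers. We show that, under $\mathbb Q$ and given $\mathcal F_J$, the total variation distance between the two data laws tends to zero in probability.

**Step 1: Removing the reweighting.** By (1), Lemma A.2 and the integrability of $k_J$, the conditional expected number of points in $B(u,2K2^{-J})$ is at most
$$Ct\rho_{0,J}(u)2^{-Jd}=n^{1-\kappa''D_1+o(1)}\to0 .$$
Outside this ball, the data have the same conditional law as if the layers $j\ge J$ had their original distribution. It therefore suffices to compare the models under that distribution, which we do in Step 2.

**Step 2: Replacing intensities by their means.** Write $\Lambda$ for the random intensity on the two labeled copies of $\mathbb R^d$. In both models, its conditional mean on each copy is $tp\rho_{0,J}\,dy$. The two intensities also coincide outside $B(u,r)$. Replacing $\Lambda$ by its mean on every dyadic cube of side $2^{-J}$ that meets $B(u,r)$ thus makes the two laws identical.

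Make these replacements one at a time. For a cube $q$, let $q^+$ be its $2K2^{-J}$-neighborhood. Let $\Xi$, $\Xi'$ and $\Xi''$ be all points, those outside $q$, and those outside $q^+$. For a test function $0\le F\le1$, expanding in the number of points in $q$ gives
$$\mathbb EF(\Xi)=\mathbb EF(\Xi')+\mathbb E\int_q\big[F(\Xi'\cup\{y\})-F(\Xi')\big]\Lambda(dy)+O\big(\mathbb E\Lambda(q)^2\big).$$
Replacing $\Xi'$ by $\Xi''$ inside the integral costs $O(\mathbb E[\Lambda(q)\Lambda(q^+)])$. By the finite dependence range, $\Xi''$ is independent of $\Lambda|_q$. The integral term then depends on $\Lambda|_q$ only through its mean.

The same expansion holds after the replacement on $q$, and the law of $\Xi'$ is unchanged. One replacement therefore costs $O(\mathbb E\Lambda(q^+)^2)$ in total variation. By Lemma A.1 and (1), the total cost is at most
$$Ct^22^{-Jd}\int_{B(u,2r)}\rho_{0,J}^2\le Ct^22^{-Jd}\rho_{0,I}(u)^2\int_{B(u,2r)}\rho_{I,J}^2 .\tag{7}$$

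**Step 3: The cost vanishes.** The quantity $\mathbb E[W_j(y)^2W_j(u)]$ equals $1+a_j^2$ if $|y-u|>K2^{-j}$, and is always at most $b(1+a_j^2)$. By Lemma A.2,
$$\mathbb E_{\mathbb Q}\Big[\int_{B(u,2r)}\rho_{I,J}^2\,\Big|\,u\Big]\le C\,\Pi_{I,J}\int_{B(u,2r)}\Big(\frac r{|y-u|}\Big)^{\log_2b}dy\le Cr^d\,\Pi_{I,J}.$$
By Markov's inequality and (2), the cost (7) is at most $n^{2(1-\kappa''/\kappa)+o(1)}$ with probability tending to one. This tends to zero because $\kappa''>\kappa$.

**Step 4: Conclusion.** Let $e_n(\omega,u)$ be the estimator's probability of erring by more than $n^{-\kappa'}$, averaged over the two models. No output is accurate for both. Hence $\mathbb E_{\mathbb Q}[e_n\mid\mathcal F_J]\ge1/2-o(1)$ in probability.

For any event $E$, we have $\mathbb Q(E\mid\mathcal F_J)\to\mathbf 1_E$ in $L^1$. It follows that
$$\liminf_n\mathbb E_{\mathbb Q}[e_n\mathbf 1_E]\ge\mathbb Q(E)/2 .$$
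Take $E=\{\limsup_ne_n<1/2\}$. The reverse Fatou lemma forces $\mathbb Q(E)=0$. Since $\mathrm{Risk}_n(n^{-\kappa'};\mu,u)\ge e_n$ for large $n$, the lower bound follows. ∎
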